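# Balance, Locality and Directory Size in Parallel Generation of Chung–Lu Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel generators for the Chung–Lu (CL) model distribute $n$ nodes, sorted by expected degree, among $P$ processors. A good partition balances the expected work, gives each processor few runs of consecutive nodes, and has a short description, which we call its directory. Each of the three schemes of Alam and Khan gives up one of these properties. We determine how far all three can be achieved together. For large $n$, $P\ge\ln n$ and $\varepsilon\ge 6P/\sqrt n$, guaranteeing imbalance $\varepsilon$ with $k$ runs per processor, for every admissible sequence of real weights, takes a directory of $B$ bits, where
$$1+B=\Theta\Big(1+P\ln\Big(1+\frac{\ln n}{k\varepsilon P}\Big)\Big).$$
The upper bound is achieved by folding the nodes geometrically and then cutting the folded sequence. The lower bound applies to arbitrary partitions. We also find the exact limit when there is no directory. If $P\to\infty$, $P=o(\sqrt n)$ and $(\ln n)/(2k)\to\lambda\in(0,\infty)$, the best worst-case ratio of maximum to average load tends to $\lambda/(1-e^{-\lambda})$.

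## I. Introduction

Random networks with prescribed expected degrees are a standard tool for studying complex systems. The CL model [1] produces such networks, and Miller and Hagberg [2] generate them in linear expected time from sorted weights. Alam and Khan [3] parallelized this algorithm by distributing the source nodes among the processors.

They considered three partitioning schemes. Naïve consecutive partitioning needs no knowledge of the weights, but balances poorly. Round-robin partitioning (RRP) also needs no knowledge and balances well, but it scatters the nodes, which they found costly. Uniform cost partitioning (UCP) is balanced and consecutive, but it is described by $P-1$ boundaries that depend on the weights. This description matters when the network is analyzed in place, because a processor must find the owners of the destinations of its edges. Replicating a table of $P$ boundaries is a known obstacle to scalability [4]. It is therefore natural to ask how much knowledge of the weights a few additional runs can replace.

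Earlier work treats parts of this question. Chains-on-chains partitioning [5] finds the best consecutive partition when all costs are known. Ordinal scheduling [6], [7] uses only the order of the costs, but does not limit the number of runs. Scheduling with advice [8] limits the information about the input, again without limiting runs. The relation between balance and the number of chunks has been studied for random workloads [9], for loop nests of known form [10], and for dynamic scheduling [11]. To our knowledge, the trade-off among all three quantities has not been studied.

In this paper, we determine the trade-off up to constant factors for large $n$, $P\ge\ln n$ and $\varepsilon\ge6P/\sqrt n$ (Theorem 7). The scale $P/\sqrt n$ is the imbalance that RRP and UCP themselves guarantee. If also $1\le(\ln n)/(k\varepsilon)\le P$, the result reads
$$\text{imbalance}\times\text{runs per processor}\times(1+\text{directory bits})=\Theta(\log n),$$
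with no dependence on $P$. For partitions with no directory and $\Theta(\log n)$ runs per processor, we obtain the exact asymptotic imbalance when $P\to\infty$ and $P=o(\sqrt n)$ (Theorem 8).

Our upper bounds use three known ideas: approximating monotone densities by staircases on geometric grids [12], [13], dealing out geometrically growing pieces cyclically [14], and two-way rounding [15]. For $k=1$, our upper bound is essentially the classical entropy bound for monotone densities. The new points are that $k$ runs divide this entropy by $k$, that no arrangement of the runs does better, and the optimal constant in Theorem 8.

Section II gives the definitions. Section III presents the new scheme, and Section IV proves it optimal. Section V treats partitions without a directory. Section VI compares the schemes, and Section VII concludes. Three auxiliary lemmas are in the Appendix.

## II. Preliminaries and Notations

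The nodes are $0,\dots,n-1$. A sequence of real weights $w$ with sum $S$ is *admissible* if $w_0\ge\dots\ge w_{n-1}\ge0$ and $w_0^2<S$. The CL model joins each pair $u<v$ independently with probability $w_uw_v/S$. We use the cost model of [3], in which node $u$ has cost
$$c_u=1+e_u,\qquad e_u=\frac{w_u}{S}\sum_{v>u}w_v .$$
The total cost is $Z=n+m$, where $m=\sum_ue_u$ is the expected number of edges. We assume $n\ge49$. By Lemma 9, the costs are non-increasing and
$$1\le c_u\le n,\qquad c_0\le 1+w_0\le Z/\sqrt n. \tag{1}$$
For real $x\in[0,n)$ we write $c(x)=c_{\lfloor x\rfloor}$.

A partition gives a set $V_a$ of nodes to each processor $a=1,\dots,P$. The *load* of processor $a$ is $c(V_a)=\sum_{u\in V_a}c_u$. A *run* is a maximal set of consecutive nodes with the same owner. The partition is *$\varepsilon$-balanced* for $w$ if every load is at most $(1+\varepsilon)Z/P$. The least such $\varepsilon$ is its *imbalance*.

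A *scheme* is a family of partitions, fixed before the weights are known. The *directory* names the member that is used. Let $B(k,\varepsilon)$ be the least value of $\log_2|\mathcal F|$ over all schemes $\mathcal F$ such that:

- every member has at most $k$ runs per processor;
- for every admissible $w$, some member is $\varepsilon$-balanced.

The scheme may depend on $n$, $P$, $k$ and $\varepsilon$. Thus $B$ is also the number of bits that a coordinator who knows $w$ must broadcast to specify the partition. All constants in asymptotic notation are absolute.

## III. Folded Cost Partitioning (FCP)

The scheme splits $[0,n)$ into $k$ folds of geometrically growing length, rescales them to unit length, and lays them on top of each other. It then cuts all folds at the same places.

> **Algorithm 1: Folded Cost Partitioning**
>
> 1. Form the folded cost $f$ by Equation (2).
> 2. Choose a cutting of $[0,1)$ into $P$ intervals from the list in Lemma 2. Its name is the directory.
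> 3. Give processor $a$ the copy of the $a$-th interval in each fold.
> 4. Round the endpoints to integers by Lemma 10.

### A. Folding the Costs

Let
$$\beta=(n+1)^{1/k},\qquad \Lambda=2\ln\beta=\frac{2\ln(n+1)}{k}.$$
For $0\le j<k$, fold $j$ starts at $\xi_j=\beta^j-1$ and has length $\ell_j=\beta^j(\beta-1)$. The *folded cost* is
$$f(\theta)=\frac1Z\sum_{j=0}^{k-1}\ell_j\,c(\xi_j+\theta\ell_j),\qquad 0\le\theta<1. \tag{2}$$
It is a non-increasing probability density. We write $f(1)$ for its limit at $1$. Each fold ends where the next begins, and this forces $f$ to be nearly flat when $k$ is large.

**Lemma 1.** *For every admissible $w$, we have $f(0)\le e^{\Lambda}f(1)$.*

*Proof.* If $k\le2$, then (1) gives $f(0)/f(1)\le n\le\beta^2$. Let $k\ge3$, so that $\beta\le\sqrt n$. We have $\ell_j=\beta\ell_{j-1}$, and $c(\xi_j)$ is at most every value of $c$ in fold $j-1$. Hence
$$f(0)\le \ell_0c_0/Z+\beta f(1).$$
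By (1) and $f(0)\ge1$, the first term is at most $(\beta-1)/\beta\le(1-1/\beta)f(0)$. Rearranging gives $f(0)\le\beta^2f(1)$. ∎

### B. Cutting the Folded Cost

A *cutting* divides $[0,1)$ into $P$ intervals, some possibly empty. A list of cuttings has *error* $\alpha$ if, for every non-increasing density $f$ with $f(0)\le e^\Lambda f(1)$, some listed cutting gives each interval $f$-mass at most $(1+\alpha)/P$. Every such $f$ satisfies $e^{-\Lambda}\le f\le e^\Lambda$.

**Lemma 2.** *Let $H\ge1$ be an integer.*

*(a) There is a single cutting with error $\Lambda$.*

*(b) There is a list of at most $8^H$ cuttings with error $7\Lambda/H$.*

*(c) If $H\ge\Lambda/3$, there is a list of at most $\binom{P+2H}{P}$ cuttings with error $7\Lambda/H$.*

*Proof.* Suppose that $\hat f\ge f$ and $\int\hat f\le1+\alpha$. Cutting $[0,1)$ into intervals of equal $\hat f$-mass gives each of them $f$-mass at most $(1+\alpha)/P$. For (a) and (b), it thus suffices to construct few envelopes $\hat f$. Put $\delta=\Lambda/H$.

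(a) Monotonicity gives $\theta f(\theta)\le1$. Take $\hat f(\theta)=\min(e^\Lambda,1/\theta)$, whose integral is $1+\Lambda$.

(b) First let $\delta\le1$. Put $\theta_i=(e^{i\delta}-1)/(e^\Lambda-1)$ and $I_i=[\theta_i,\theta_{i+1})$ for $0\le i<H$. Then $|I_i|=e^\delta|I_{i-1}|$ for $i\ge1$, and $|I_0|f(0)\le e^\delta|I_{H-1}|f(1)$. Therefore
$$\sum_i|I_i|f(\theta_i)\le e^\delta\sum_i|I_i|f(\theta_{i+1})\le e^\delta .$$
On $I_i$, let $\hat f$ be $f(\theta_i)$ rounded up to an integer power of $e^\delta$. Then $\int\hat f\le e^{2\delta}\le1+7\delta$. The exponents form a non-increasing sequence of $H$ integers in $[-H,H]$. There are $\binom{3H}{H}\le8^H$ such sequences.

Now let $\delta>1$. Put $I_i=[e^{-(i+1)\delta},e^{-i\delta})$ for $0\le i<H$, and $I_H=[0,e^{-\Lambda})$. Let $\mu_i$ be the $f$-mass of $I_i$. If $i<H$ and $\theta\in I_i$, then $[\theta/e,\theta]\subseteq I_i\cup I_{i+1}$, so
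$$\theta f(\theta)\le2(\mu_i+\mu_{i+1}).$$
For $i<H$ let $n_i=\lceil H(\mu_i+\mu_{i+1})\rceil$. These are $H$ positive integers with sum at most $3H$, so there are again at most $\binom{3H}{H}$ possibilities. Take $\hat f(\theta)=2n_i/(H\theta)$ on $I_i$ for $i<H$, and $\hat f=e^\Lambda$ on $I_H$. Then $\int\hat f\le1+6\delta$.

(c) Let $y_1\le\dots\le y_P$ be the lengths of the consecutive intervals of $f$-mass $1/P$. Round each $Py_a\in[e^{-\Lambda},e^\Lambda]$ up to an integer power of $e^\delta$. This gives at most $\binom{P+2H}{P}$ sequences of lengths.

Lay out the enlarged intervals from the left and truncate at $1$. Each starts no earlier than before and is at most $e^\delta$ times as long. As $f$ is non-increasing, its mass is at most $e^\delta/P$. Finally, $e^\delta\le1+7\delta$ for $\delta\le3$. ∎

**Theorem 3.** *For all $P,k\ge1$ and every admissible $w$, FCP gives each processor at most $k$ runs. With no directory, its imbalance is at most*
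$$\frac{2\ln(n+1)}{k}+\frac{3P}{\sqrt n}.$$
*With a directory of $3H$ bits, its imbalance is at most*
$$\frac{14\ln(n+1)}{kH}+\frac{3P}{\sqrt n}.$$
*If $H\ge\ln n$, a scheme of at most $\binom{P+2H}{P}$ partitions also achieves the second bound.*

*Proof.* By (2), the $k$ copies of an interval $I\subseteq[0,1)$ have total cost $Z\int_If$. Apply Lemmas 1 and 2. By Lemma 10, the rounding does not depend on $w$ and adds at most $3c_0\le3Z/\sqrt n$ to each load. ∎

**Computing and Using the Directory.** When $H\ge\Lambda$, the $3H$-bit directory is determined by the $H$ values $f(\theta_i)$, each a weighted sum of $k$ costs. The costs are computed in blocks in $O(n/P+\log P)$ time as in [3]. Each processor then adds the terms in its block, and one all-reduce of length $H$ completes the sums. The total time is $O(n/P+H(k+\log P))$.

For fast lookups, Step 4 can be replaced by giving node $u$ to the owner of the point $u$. This adds at most $c_0$ per run, so the term $3P/\sqrt n$ becomes $kP/\sqrt n$. The owner of a node is then found from the $H$ partial integrals of $\hat f$ in $O(1)$ real operations, including logarithms, powers and floors.

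## IV. Optimality of Folding

We construct random weights for which any fixed partition is unlikely to be balanced. If every partition is $\varepsilon$-balanced with probability at most $2^{-b}$, the union bound gives $B(k,\varepsilon)\ge b$.

Throughout this section, $n$ is sufficiently large and $P\ge\ln n$. We fix a partition $\pi$ with at most $kP$ runs *in total*.

### A. Random Weight Sequences

Let $\sigma=\lceil\frac34\log_2n\rceil$ and $L=\lfloor\frac15\log_2n\rfloor$, so that $L\le P$. Let $J_s$ be the set of nodes in $[2^s,2^{s+1})$. The $L$ sets $J_s$ with $\sigma\le s<\sigma+L$ are the *scales*. They lie below $N=\lfloor n/4\rfloor$. Let $\nu$ be the distribution that picks a uniform scale and then a uniform node in it.

Given an integer $r\ge1$, draw $t_1,\dots,t_r$ independently from $\nu$, and define $s_j$ by $t_j\in J_{s_j}$. For $u<N$ put
$$g_u=2+n\,\nu(\max(u,2^\sigma))+\frac nr\sum_{j=1}^r2^{-s_j}\,\mathbf 1[u\le t_j].$$
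This sequence is non-increasing, with $g_0\le2+2n^{1/4}$ and $\sum_ug_u\le5n$. Lemma 11 gives admissible weights with
$$e_u=\frac{g_u}{1+ug_u/n}\qquad(u<N),$$
and the remaining costs do not depend on the $t_j$. Monotonicity gives $ug_u\le5n$. Hence
$$e_u\ge g_u/6,\qquad \frac1{36}\le\frac{\partial e_u}{\partial g_u}\le1,\qquad Z\le7n. \tag{3}$$
Let $p_r$ be the probability that $\pi$ is $\varepsilon$-balanced for these weights.

### B. Large Imbalance

**Lemma 4.** *For all $\varepsilon>0$ and $r\ge1$, we have $p_r\le\big(168kr(1+\varepsilon)/L\big)^r$.*

*Proof.* By (3), each set $J_{s_j-1}$ has cost at least $n/(12r)$. If $\pi$ is balanced, every run has cost at most $7(1+\varepsilon)n/P$. So each $J_{s_j-1}$ meets at least $P/(84r(1+\varepsilon))$ runs.

There are at most $kP+L\le2kP$ intersecting pairs of a run and one of the $L$ sets $J_{s-1}$. Thus at most $168kr(1+\varepsilon)$ values of $s$ qualify. The $s_j$ are independent and uniform on $L$ values, and all of them must qualify. ∎

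### C. Small Imbalance

For small $\varepsilon$, we show that balance is destroyed by small movements of the $t_j$. Let $\varepsilon\le1$, and assume $p_r>0$, since otherwise there is nothing to prove. For some outcome every load is at most $14n/P$. Since $c_u\ge n\nu(u)/6$, we obtain
$$\nu(V_a)\le84/P\qquad\text{for all }a. \tag{4}$$

Let $M\le2^\sigma$ be a power of two, and split each scale into $M$ equal intervals called *windows*. Let $W_j$ be the window containing $t_j$. The $W_j$ are independent and uniform among the $LM$ windows. Given them, the $t_j$ are independent and uniform in their windows.

Put $D=n/(rM)$. Moving $t_j$ from $t$ to $t+1$ within $W_j$ changes only the cost of node $t+1$. By (3), this cost increases by an amount in
$$\Big[\frac{D}{36|W_j|},\ \frac{D}{|W_j|}\Big]. \tag{5}$$
Given the windows, $Z$ therefore lies in an interval of length $rD=n/M$. Choose a set $\mathcal Z$ of at most $1+1/(\varepsilon M)$ numbers such that every point of this interval is within $\varepsilon n$ of $\mathcal Z$.

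The deviations $c(V_a)-Z/P$ sum to zero. If $\pi$ is $\varepsilon$-balanced, their absolute values thus sum to at most $2\varepsilon Z$. So for some $z\in\mathcal Z$,
$$\sum_a\big|c(V_a)-z/P\big|\le15\,\varepsilon n. \tag{6}$$

Movements in different windows could cancel on a processor that meets several of them. The next proof shows that there are too few runs for much cancellation.

**Lemma 5.** *Let $\varepsilon_0=10^{-6}$. There are constants $\gamma,C>0$ such that $p_r\le C2^{-r/2}$ whenever $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $r\le\gamma\min\big(P,L/(k\varepsilon)\big)$.*

*Proof.* Choose $M$ with $\varepsilon_0/2<\varepsilon M\le\varepsilon_0$. Every window has at least $n^{1/4}$ nodes. Set
$$\eta=10^{-5},\qquad K=\frac{84\cdot32}{\eta},\qquad\gamma=\frac{\eta}{32(84+4K/\varepsilon_0)}.$$
Define the share of processor $a$ in window $j$, and the overlap of window $j$ with the earlier windows, by
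$$\phi_{a,j}=\frac{|V_a\cap W_j|}{|W_j|},\qquad o_j=\sum_a\min\Big(\phi_{a,j},\sum_{i<j}\phi_{a,i}\Big).$$

**Step 1: most overlaps are small.** Condition on $W_1,\dots,W_{j-1}$. At most $P/K$ processors have more than $Kk$ runs. Since $\mathbb E\phi_{a,j}=\nu(V_a)$, they contribute at most $84/K=\eta/32$ to $\mathbb Eo_j$, by (4).

A window meeting a run either lies inside it or contains one of its two ends. So $W_j$ meets any given one of the remaining processors with probability at most $84/P+2Kk/(LM)$. Since $\sum_a\sum_{i<j}\phi_{a,i}<r$, these processors contribute at most
$$r\Big(\frac{84}P+\frac{2Kk}{LM}\Big)\le\gamma\Big(84+\frac{4K}{\varepsilon_0}\Big)=\frac\eta{32}.$$
By Markov's inequality, $o_j>\eta$ has conditional probability at most $1/16$. Let $G=\{j:o_j\le\eta\}$. A union bound over sets of indices gives
$$\Pr\{|G|<r/2\}\le2^r16^{-r/2}=2^{-r}.$$

**Step 2: balanced outcomes are close to each other.** Fix windows with $|G|\ge r/2$, all $t_j$ with $j\notin G$, and $z\in\mathcal Z$. The windows indexed by $G$ are distinct, because a repeated window has overlap $1$.

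Suppose that two outcomes $(t_j)_{j\in G}$ and $(t'_j)_{j\in G}$ both satisfy (6). Let $\Delta_j=|t_j-t'_j|/|W_j|$, and let $d_{a,j}$ be the difference between the two costs of $V_a\cap W_j$. For fixed $j$, these differences have the same sign. By (5),
$$\sum_a|d_{a,j}|\ge D\Delta_j/36,\qquad|d_{a,j}|\le D\phi_{a,j}.$$
For any reals $d_j$, induction on the number of terms gives
$$\Big|\sum_jd_j\Big|\ge\sum_j|d_j|-2\sum_j\min\Big(|d_j|,\sum_{i<j}|d_i|\Big).$$
Applying this on each processor and using (6) for both outcomes, we get
$$30\varepsilon n\ge\sum_a\Big|\sum_{j\in G}d_{a,j}\Big|\ge\frac D{36}\sum_{j\in G}\Delta_j-2D\eta|G|.$$
The average of $\Delta_j$ over $G$ is thus at most $72\eta+2160\,\varepsilon M<1/100$. Hence $\Delta_j\le1/50$ for at least half of the indices in $G$.

**Step 3: counting.** Fix one outcome $t'$ satisfying (6), if there is one. For random $t$, the events $\Delta_j\le1/50$ are independent. Each has probability at most $1/25+1/|W_j|\le1/16$. So (6) has conditional probability at most $2^{|G|}16^{-|G|/2}\le2^{-r/2}$. Summing over $z$ gives
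$$p_r\le2^{-r}+(1+2/\varepsilon_0)2^{-r/2}.\qquad∎$$

Lemma 5 yields at most $\Theta(P)$ bits. To go further, we use windows so short that most lie inside a single run.

**Lemma 6.** *There is a constant $\rho_0\ge2$ with the following property. If $\varepsilon\ge n^{-1/2}$ and $\rho=L/(k\varepsilon P)\ge\rho_0$, then $p_r\le\rho^{-\Omega(P)}$ for $r=P\lceil\log_2\rho\rceil$.*

*Proof.* Since $L\le P$, we have $\varepsilon\le1$. Choose $M$ with $16kP\le LM<32kP$, so that $16/\rho\le\varepsilon M<32/\rho$. Then $|\mathcal Z|\le\rho$, and every window has at least $n^{3/4}\rho\varepsilon/32\ge\rho$ nodes.

Call a window *plain* if it lies inside one run. At most $kP$ windows are not plain, which is a fraction at most $1/16$. Let $q=\lceil P/1344\rceil$. By (4), any set $Q$ of fewer than $q$ processors owns $\nu$-mass at most $1/16$. So $W_j$ is a plain window with owner outside $Q$ with probability at least $7/8$.

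Take a union bound over $Q$. Except with probability $2^P8^{-r}\le\rho^{-2P}$, there are $q$ indices whose windows are plain and have distinct owners. Fix such windows and indices, all the other $t_j$, and $z\in\mathcal Z$.

The load of each of these $q$ owners now depends only on its own $t_j$, and it increases in steps bounded below by (5). Inequality (6) requires at least $q/2$ of these loads to be within $30\varepsilon n/q$ of $z/P$. These events are independent. For large $\rho_0$, each has probability at most
$$\frac{60\varepsilon n}{q}\cdot\frac{36}{D}+\frac1{|W_j|}\le\frac{2160\,\varepsilon Mr}{q}+\frac1\rho=O\Big(\frac{\log\rho}{\rho}\Big)\le\frac1{4\sqrt\rho}.$$
Thus (6) has conditional probability at most $2^q(4\sqrt\rho)^{-q/2}=\rho^{-q/4}$. Since $q\ge16$ for large $n$,
$$p_r\le\rho^{-2P}+\rho^{1-q/4}\le\rho^{-q/8}.\qquad∎$$

### D. The Trade-off

**Theorem 7.** *For sufficiently large $n$ and all $P\ge\ln n$, $k\ge1$ and $\varepsilon\ge6P/\sqrt n$,*
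$$1+B(k,\varepsilon)=\Theta\Big(1+P\ln\Big(1+\frac{\ln n}{k\varepsilon P}\Big)\Big).$$
*The lower bound holds even if the partitions are only required to have at most $kP$ runs in total. It also holds if the scheme is drawn at random, independently of $w$, and succeeds for each $w$ with probability at least $1/2$.*

*Proof.* Put $h=L/(k\varepsilon)$. As $L=\Theta(\ln n)$, the claim is that $1+B=\Theta(1+P\ln(1+h/P))$. The right side is $\Theta(1+h)$ when $h=O(P)$.

For the upper bound, use Theorem 3 with $H=\lceil14\Lambda/\varepsilon\rceil=\Theta(1+h)$. Each of the two error terms is at most $\varepsilon/2$. If $H\le P$, then $B\le3H$. If $H>P$, then $h=\Omega(P)$ and
$$B\le P\log_2\big(e(1+2H/P)\big)=O\big(P\ln(1+h/P)\big).$$

For the lower bound, we use $P\ln(1+h/P)\le h$ and consider three cases.

- If $\varepsilon>\varepsilon_0$, Lemma 4 with $r=\lfloor L/(336k(1+\varepsilon))\rfloor$ gives $B\ge r\ge\Omega(h)-1$.
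- If $\varepsilon\le\varepsilon_0$ and $h<\rho_0P$, Lemma 5 with $r=\lfloor\gamma\min(P,h)\rfloor$ gives $B\ge\Omega(h)-O(1)$.
- If $h\ge\rho_0P$, Lemma 6 gives $B=\Omega(P\ln(h/P))$.

The first two bounds are trivial when $r=0$. Together with $B\ge0$, the three cases prove the claim.

The lemmas use only the total number of runs. For a random scheme, some realization succeeds on the random weights with probability at least $1/2$, so the bounds decrease by at most one bit. ∎

## V. Partitioning Without a Directory

When one partition must serve all weight sequences, the constant can be determined as well.

**Theorem 8.** *Let $n\to\infty$ with $P\to\infty$, $P=o(\sqrt n)$ and $(\ln n)/(2k)\to\lambda\in(0,\infty)$. Then*
$$\min_{\pi}\ \sup_w\ \max_a\frac{c(V_a)}{Z/P}\ \longrightarrow\ \frac{\lambda}{1-e^{-\lambda}},$$
*where $\pi$ ranges over the partitions with at most $k$ runs per processor and $w$ over the admissible weights.*

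*Proof.* **Upper bound.** Put $y=\sqrt n/\ln n$ and $\lambda'=\ln(n/y)/(k-1)$, so that $\lambda'\to\lambda$. Divide $[0,y)$ into $P$ equal intervals, one per processor. By (1), each has cost at most $Z/(P\ln n)$. Cut $[y,n)$ at the points $ye^{i\lambda'/P}$, and deal out the $(k-1)P$ pieces cyclically.

Let $U$ be the union of the pieces dealt to one processor. The ratio $|U\cap[0,t)|/t$ is largest when $t$ is the right end of one of these pieces. So for every $t$ it is at most
$$(1-e^{-\lambda'/P})\sum_{i\ge0}e^{-i\lambda'}\le\frac{\lambda'}{P(1-e^{-\lambda'})}.$$
The function $c$ is a non-negative combination of indicators of intervals $[0,t)$. Hence the same bound holds for $Z^{-1}\int_Uc$. Rounding by Lemma 10 adds at most $3c_0=o(Z/P)$.

**Lower bound.** Suppose that, along a subsequence, there are partitions whose loads are at most $RZ/P$ for all admissible $w$, where $R$ is a constant. Fix an integer $r\ge16$ and put
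$$I=\big[\tfrac12\ln n+\ln r,\ \ln n-\ln r\big],\qquad R'=R(1+4/\sqrt r)^2.$$
Let $U_a=\bigcup_{u\in V_a}[u,u+1)$ and $F_a(s)=Pe^{-s}|U_a\cap[0,e^s)|$. Then $\sum_aF_a=P$ on $I$.

Call points *separated* if their pairwise distances are at least $1$. We claim that for all separated $s_1,\dots,s_r\in I$ and every $a$,
$$\frac1r\sum_{j=1}^rF_a(s_j)\le R'. \tag{7}$$
To see this, apply Lemma 11 to
$$g_u=2+\frac n{\sqrt r}\sum_je^{-s_j}\,\mathbf 1[u<e^{s_j}].$$
Summing geometric series gives $g_0\le2+2\sqrt n/r^{3/2}<\sqrt n$. It also gives $ug_u/n\le2/r+2/\sqrt r\le4/\sqrt r$ for $u<n/r$. Consequently,
$$Z\le n\sqrt r+3n,\qquad c(V_a)\ge\frac{n\sqrt r}{P(1+4/\sqrt r)}\cdot\frac1r\sum_jF_a(s_j),$$
which proves (7).

For large $n$, every point of $I$ belongs to a separated set of $r$ points in $I$. Thus (7) gives $F_a\le rR'$ on $I$. Also, the set $\{s\in I:F_a(s)>R'\}$ contains no $r$ separated points, so its measure is at most $2r$. We now bound $\sum_a\int_IF_a=P|I|$ in three parts.

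- The points with $F_a(s)>R'$ contribute at most $2r^2R'P$.
- The points with $e^s\in U_a$ contribute at most $rR'|I|$, because the sets $U_a$ are disjoint.
- The points with $e^s\notin U_a$ form intervals, at most $(k+1)P$ over all $a$, of total length at most $P|I|$. On each interval, $F_a$ is proportional to $e^{-s}$. If the interval has length $d$, its part with $F_a\le R'$ contributes at most $R'(1-e^{-d})$.

By concavity of $1-e^{-d}$,
$$P|I|\le2r^2R'P+rR'|I|+R'(k+1)P\big(1-e^{-|I|/(k+1)}\big).$$
Divide by $P|I|$ and let $n\to\infty$. Since $|I|/(k+1)\to\lambda$, we obtain $1\le R'(1-e^{-\lambda})/\lambda$. Letting $r\to\infty$ gives $R\ge\lambda/(1-e^{-\lambda})$. ∎

## VI. Comparison of Partitioning Schemes

Table I lists the guarantees over all admissible weights. The loads of RRP differ by at most $w_0$ [3], and those of UCP exceed the average by at most $c_0$. The first two rows therefore follow from (1).

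**Table I. Guarantees of the partitioning schemes**

| Scheme | Runs per processor | Directory bits | Imbalance at most |
|---|---|---|---|
| RRP [3] | $\lceil n/P\rceil$ | $0$ | $P/\sqrt n$ |
| UCP [3] | $1$ | $O(P\log n)$ | $P/\sqrt n$ |
| FCP | $k$ | $0$ | $2\ln(n+1)/k+3P/\sqrt n$ |
| FCP | $k$ | $3H$ | $14\ln(n+1)/(kH)+3P/\sqrt n$ |

**Fine Balance.** Let $\ln n\le P\le n^{1/5}$ and $\varepsilon=6P/\sqrt n$. Theorem 7 gives $B(1,\varepsilon)=\Theta(P\log n)$, so the table of UCP has optimal order at this accuracy. RRP, on the other hand, scatters the nodes far more than it needs to. With no directory, $\Theta(\sqrt n\log n/P)$ runs per processor are necessary and sufficient, whereas RRP uses about $n/P$.

**Fixed Balance.** Let $\ln n\le P=o(\sqrt n)$ and fix $\varepsilon>0$. One can use a single run with $O(\log n)$ bits, or $O(\log n)$ runs with no bits, or any intermediate combination with this product. For example, by Theorem 8, about $5\ln n$ runs per processor give an asymptotic imbalance of about $5.1\%$ for all admissible weights at once. No partition with that many runs has a smaller limit.

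## VII. Conclusion

We have determined how load balance, locality and directory size constrain each other in parallel CL generation, for $P\ge\ln n$ and imbalance down to order $P/\sqrt n$. Geometric folding followed by a coarse version of UCP is optimal up to constant factors throughout this range. The results concern expected costs and measure locality by the number of runs. We have not optimized the constants in Section IV or measured running times. It remains open to find the leading constant when the directory is non-empty.

## Appendix

**Lemma 9.** *For $n\ge49$ and admissible $w$, the costs are non-increasing and satisfy (1).*

*Proof.* The sequence $e_u$ is a product of two non-negative, non-increasing sequences. Also $0\le e_u\le n-1$ and $e_0\le w_0<\sqrt S$. We have
$$2m=S-\sum_uw_u^2/S\ge S-\sqrt S,$$
so $\sqrt S\le1+\sqrt{2m}$. Since $Z\ge n$ and $Z\ge2\sqrt{nm}$,
$$1+w_0\le2+\sqrt{2m}\le\Big(\frac27+\frac1{\sqrt2}\Big)\frac Z{\sqrt n}\le\frac Z{\sqrt n}.\qquad∎$$

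**Lemma 10.** *Divide $[0,n)$ into finitely many intervals, assign each to a processor, and let $U_a$ be the union of the intervals of processor $a$. The endpoints can be rounded to integers, weakly preserving their order, so that the resulting partition satisfies*
$$\Big|c(V_a)-\int_{U_a}c\Big|\le3c_0$$
*simultaneously for all $a$ and all non-negative, non-increasing cost sequences.*

*Proof.* The two-way rounding lemma [15] states the following. Given finitely many reals and two orderings of them, each real can be rounded to its floor or ceiling so that every partial sum, in either ordering, changes by less than $1$.

Apply it to the interval lengths. The first ordering is from left to right. The second is by processor, and from left to right within each processor. The total length remains $n$.

Let the intervals of processor $a$ start at $\alpha_1\le\dots\le\alpha_d$, and put $\alpha_{d+1}=n$. Let $Y_i$ be the total length of the first $i$ of them. Rounding changes each $\alpha_i$ by less than $1$ and each $Y_i$ by less than $2$. For $0\le t\le n$,
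$$|U_a\cap[0,t)|=\min_{0\le i\le d}\big(Y_i+\max(t-\alpha_{i+1},0)\big),$$
so this quantity changes by less than $3$. Finally, $c$ is a combination of indicators of intervals $[0,t)$, with non-negative coefficients summing to $c_0$. ∎

**Lemma 11.** *Let $N=\lfloor n/4\rfloor$ and $\sqrt n>g_0\ge\dots\ge g_{N-1}\ge2$. There are admissible weights with*
$$e_u=\frac{g_u}{1+ug_u/n}\qquad\text{for }u<N,$$
*such that the values $e_u$ for $u\ge N$ do not depend on $g$ and sum to at most $n/2$.*

*Proof.* For $u<N$, define $e_u$ by the displayed formula, so that $1/e_u=1/g_u+u/n$. We construct positive numbers $x_u$ with suffix sums $X_u=\sum_{v\ge u}x_v$. For $u\ge N$, put $x_u=\sqrt n/(n-N)$, so that $X_N=\sqrt n$. For $u=N-1,\dots,0$ in turn, put $x_u=e_u/X_{u+1}$.

We check that $x$ is non-increasing. Since $e_{N-1}\ge4/3$, we have $x_{N-1}\ge4/(3\sqrt n)\ge x_N$. For $u<N-1$, we have $1/e_{u+1}-1/e_u\ge1/n$ and $X_{u+2}^2\ge n$. Therefore
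$$\frac{e_u}{e_{u+1}}\ge1+\frac{e_u}n\ge1+\frac{e_{u+1}}{X_{u+2}^2}=\frac{X_{u+1}}{X_{u+2}},$$
which is equivalent to $x_u\ge x_{u+1}$. Also $x_0\le g_0/\sqrt n<1$.

Set $w_u=X_0x_u$. Then $S=X_0^2$ and $w_uw_v/S=x_ux_v$, so $w$ is admissible. The expected number of edges from source $u$ is $x_uX_{u+1}$. For $u<N$, this is the prescribed $e_u$. For $u\ge N$, these values do not depend on $g$, and their sum is at most $X_N^2/2=n/2$. ∎
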